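\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\waug}{\mathbf{w}_{\mathrm{aug}}}
\newcommand{\WP}{\mathcal{W}\mathcal{P}}
\newcommand{\WPS}{\mathcal{W}\mathcal{P}\mathcal{S}}
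\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\bst}{\beta_{\mathrm{st}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title[Random-Walk Sensors for Affine Graph Dynamics]
{The Sensor--Time Trade-off for Random-Walk Sampling of Affine Graph Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Bandlimited graph signals; Dynamical sampling; Source recovery; Mobile sensors; Random walks; Matrix concentration.}
\subjclass[2020]{94A20, 05C81, 60B20, 60J10}

\begin{document}

\begin{abstract}
We study the recovery of a $k$-bandlimited initial state and a constant $k$-bandlimited source from sensors that travel along the edges of a graph. We prove a restricted isometry property for independent sensors driven by any stationary Markov chain, assuming neither reversibility nor a spectral gap. For lazy random walks on a connected graph with normalized Laplacian eigenvalues $\theta_j$, the number of sensors is governed by $N_k(\tau)=\sum_{j=2}^k(1+\tau\theta_j)^{-1}$, where $\tau$ is the time for which trajectories of the system persist. Up to a factor that measures eigenvector localization, $O(1+N_k(\tau)\log k)$ walkers suffice. On every connected graph, stable recovery from $s$ time steps requires $\Omega(N_k(s)/\log k)$ walkers. For heat diffusion on graphs that obey a local Weyl law, large $k$, and failure probability $\epsilon\le1/k$, we determine the optimal number of walkers up to constants: it is $1+N_k(\tau)\log(1/\epsilon)$. The upper bounds come from a matrix Chernoff inequality in which a resolvent norm replaces the spectral gap.
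\end{abstract}

\maketitle

\section{Introduction}

Dynamical sampling asks how far repeated observation of an evolving signal can make up for a shortage of sensors \cite{ADK,ACMT}. For bandlimited graph signals, Huang, Needell and Tang \cite{HNT} gave randomized answers for homogeneous dynamics. Gong and Huang \cite{GH} then treated the affine system
\begin{equation}\label{model}
\bx_{t+1}=A\bx_t+\bw,
\end{equation}
where the initial state $\bx_0$ and the source $\bw$ are unknown and $k$-bandlimited, and the system is observed for $s$ steps. They analyzed two regimes. In the first, the sensors are placed at random and never move. In the second, they are placed afresh, independently, at every step.

The first regime cannot save sensors. Every bandlimited $\bx$ is a steady state of \eqref{model} for the source $(I-A)\bx$, so fixed sensors must form a static sampling set however long they observe. The second regime can save sensors, but it asks each of them to reach an arbitrary vertex in one step. A drifting buoy, a robot or a network crawler can only move to a nearby location, and its successive measurements are strongly dependent. This leads to the question of the present paper:
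\begin{quote}
\emph{How many sensors are needed, and for how long, when each sensor performs a random walk on the graph?}
\end{quote}
The source makes the question especially natural. It keeps the signal alive, so even a slow sensor has time to explore.

Let $0=\theta_1<\theta_2\le\dots\le\theta_n$ be the eigenvalues of the normalized Laplacian. Our answer is expressed through
\begin{equation}\label{Nk}
N_k(\tau)=\sum_{j=2}^k\frac1{1+\tau\theta_j}.
\end{equation}
This is a soft count of the modes in the band that a walker cannot average out in $\tau$ steps. It equals $k-1$ at $\tau=0$ and decreases to zero. We show that $N_k(\tau)$ takes over the role that the bandwidth $k$ has in static sampling. Here $\tau$ is, roughly, the smaller of $s$ and the lifetime of the fastest-decaying mode that is to be recovered.

\subsection{Related work}

\subsubsection{Random sampling of bandlimited graph signals}
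Puy et al.\ \cite{PTGV} showed that $O(k\log k)$ independent vertices, drawn from a suitable distribution, stably sample all $k$-bandlimited signals. Their weighted coherence was adapted to evolving signals in \cite{HNT,GH}. These results rest on concentration for sums of independent matrices. Deterministic frame conditions are studied in \cite{ADM} for constant sources and in \cite{BCCMS} for graph Paley--Wiener spaces.

\subsubsection{Mobile sensors}
Sampling of Euclidean bandlimited fields along planned curves is developed in \cite{UV,GRUV}. Random paths were examined numerically by Rastogi and Kumar \cite{RK} for planar bandlimited fields, and by Basirian and Jung \cite{BJ} for graph signals of small total variation. For static signals and full bandwidth $k=n$, our question becomes that of the blanket time of a random walk. This time is at most of order $\log n$ times the maximal hitting time \cite{Mat,WZ}, and it was determined up to constants by Ding, Lee and Peres \cite{DLP}. In that case all the sampled matrices commute. For $k<n$ they generally do not.

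\subsubsection{Matrix concentration along Markov chains}
The inequalities of Garg et al.\ \cite{GLSS} and of Neeman, Shi and Ward \cite{NSW} depend on the chain through its spectral gap; see also \cite{Kac}. For one walker and a static signal, the Bernstein inequality of \cite{NSW} asks for order $(k/\theta_2)\log k$ steps or more. Peng, Xin and Zhang \cite{PXZ} obtain the long-run variance in the leading term, but their remainder term still asks for order $k\log k$ mixing times. For flat eigenvectors, we replace $k/\theta_2$ by $\sum_{j=2}^k1/\theta_j$. On a planar grid this improves $kn$ to $n\log k$.

Our proof draws on three earlier ideas. Bounding Dirichlet energy by entropy on path space goes back to Donsker and Varadhan \cite{DV}, and underlies the scalar deviation inequalities of \cite{GLWY}. Conditioning on the bad event is Marton's argument \cite{Mar}. Matrix entropy was developed as a concentration tool by Chen and Tropp \cite{CT}; see \cite{Erc} for recent work.

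\subsection{Summary of contributions}
Throughout, the sensors are independent and start from their stationary distribution.
\begin{itemize}
\item \emph{A sampling theorem for Markovian motion.} We define a mobile coherence $\nu(\tau)$ and prove the restricted isometry property (RIP) with $80\,\nu(\tau)\delta^{-2}\log(4k/\epsilon)$ sensors (Theorem~\ref{thm:rip}). For lazy random walks, $\nu(\tau)$ is comparable to $N_k(\tau)$ up to a localization factor (Lemma~\ref{lem:coh}).
\item \emph{Reconstruction.} Least squares recovers $\bx_0$ and $\bw$ stably. When the eigenvalues of $A$ on the band lie in $[0,1]$, a single walker observing for long enough recovers the source, up to an arbitrarily small multiple of $\|\bx_0\|$ (Theorem~\ref{thm:source}).
\item \emph{Lower bounds on every connected graph.} Any stable decoder needs $\Omega(N_k(s)/\log k)$ walkers, and mean-square distortion $\delta^2$ needs $N_k(s)/\delta^2$ walkers (Theorem~\ref{thm:lower}).
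\item \emph{The exact order.} For $A=e^{-\alpha L}$ on graphs with a local Weyl law, such as grids and tori of fixed dimension, the optimal number of walkers has order $1+N_k(\tau)\log(1/\epsilon)$ when $k$ is large and $\epsilon\le1/k$. The constants do not depend on $n$, $k$, $s$ or $\alpha$ (Theorem~\ref{thm:sharp}).
\end{itemize}
The proofs are in Appendix~\ref{app}.

\section{Preliminaries, problem setting and notation}

\subsection{Graphs and bandlimited signals}
Let $\mathcal G$ be a simple, connected, undirected, weighted graph on $[n]=\{1,\dots,n\}$, with adjacency matrix $W$ and degree matrix $D$. Its normalized Laplacian $L=I-D^{-1/2}WD^{-1/2}$ has eigenvalues $0=\theta_1<\theta_2\le\dots\le\theta_n\le2$. We fix orthonormal eigenvectors $\bu_1,\dots,\bu_n$ with $\bu_1>0$, and put $U_k=[\bu_1,\dots,\bu_k]$. A signal is \emph{$k$-bandlimited} if it lies in $\spn(U_k)$.

\subsection{Problem setting}
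Let $2\le k\le n$ and $s\ge2$. As in \cite{GH}, the operator $A$ is known, $A\bu_j=\lambda_j\bu_j$ for all $j$, and the unknown $\waug=(\bx_0,\bw)$ has $k$-bandlimited components. Its trajectory is
\[
\pi_{A,s}(\waug)=(\bx_0,\dots,\bx_{s-1}),\qquad \bx_t=A^t\bx_0+\bar A^t\bw,\qquad \bar A^t=\sum_{l=0}^{t-1}A^l .
\]
The map $\pi_{A,s}$ is injective, so the trajectories form a space $\cT$ of dimension $2k$. We write $c_{A,k,s}$ and $C_{A,k,s}$ for the minimum and maximum of $\|\pi_{A,s}(\waug)\|^2/\|\waug\|^2$.

Let $Q$ be a transition matrix on $[n]$ with a stationary distribution $\bp>0$. The paths $(\omega_{i,t})_{0\le t<s}$ of the sensors $i=1,\dots,m$ are independent Markov chains with transition matrix $Q$ and initial law $\bp$. The locations are known, and we observe
\[
\bz=\mathcal S\pi_{A,s}(\waug)+\be,
\]
where $\mathcal S$ extracts the values $\bx_t(\omega_{i,t})$ and $\be$ is noise. Following \cite{GH}, the diagonal matrix $\WP$ multiplies the sample $(i,t)$ by $(m\,\bp(\omega_{i,t}))^{-1/2}$. Thus
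\[
\|\WPS\pi_{A,s}(\waug)\|^2=\frac1m\sum_{i=1}^m\sum_{t=0}^{s-1}\frac{\bx_t(\omega_{i,t})^2}{\bp(\omega_{i,t})},
\]
and the expectation of this quantity is $\|\pi_{A,s}(\waug)\|^2$.

\subsection{Notation}
The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. For a scalar-, vector- or matrix-valued function $g$ on $[n]$, put
\[
\E_\bp g=\sum_v\bp(v)g(v),\qquad \|g\|_\bp^2=\E_\bp\|g\|_F^2,\qquad \cE(g)=\|g\|_\bp^2-\|Qg\|_\bp^2,
\]
where $(Qg)(v)=\sum_{v'}Q(v,v')g(v')$. The functions $f_j(v)=\bu_j(v)/\sqrt{\bp(v)}$ are orthonormal in $L^2(\bp)$. We set $\bff=(f_1,\dots,f_k)^\top$ and $\mu=\max_v\|\bff(v)\|^2$. The number $\mu$ is the squared coherence of \cite{PTGV}, and $\mu\ge k$. We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants.

\section{Dynamic sampling along random paths}

\subsection{Persistence of trajectories}
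Motion helps only for as long as the signal lasts. We measure this duration as follows.

\begin{definition}
The \emph{persistence time} $\tau_A\in[1,s]$ is the largest number such that
\[
\tau_A\max_{0\le t<s}\|\bx_t\|^2\le\sum_{t=0}^{s-1}\|\bx_t\|^2\qquad\text{for every trajectory in }\cT .
\]
\end{definition}

\begin{lemma}\label{lem:pers}
Suppose that $\lambda_1,\dots,\lambda_k\in[0,1]$, and let $\tau_*=\min\{s,(1-\min_{j\le k}\lambda_j)^{-1}\}$. Then $\tau_*/64\le\tau_A\le\tau_*$. In particular, for $A=e^{-\alpha L}$ with $\alpha\ge0$,
\[
\tau_A\asymp\min\Big\{s,\,1+\frac1{\alpha\theta_k}\Big\}
\]
with absolute constants, where $1/0=\infty$.
\end{lemma}

\subsection{Sampling regimes and mobile coherence}
Three choices of $Q$ are of particular interest.
\begin{enumerate}
\item \textbf{Fixed sensors:} $Q=I$. This is regime 1 of \cite{GH}.
\item \textbf{Redrawn sensors:} $Q(v,v')=\bp(v')$. This is regime 2 of \cite{GH}, with the same distribution and sample size at each step.
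\item \textbf{Walking sensors:} $Q=\frac12(I+D^{-1}W)$ is the lazy random walk, and $\bp$ is proportional to the degree. Here $f_1=1$ and $Qf_j=(1-\theta_j/2)f_j$.
\end{enumerate}
One notion of coherence serves for every $Q$. We define it for a general matrix function, since this costs nothing in the proofs.

\begin{definition}[Mobile coherence]\label{def:coh}
Let $F$ assign a positive semidefinite $k\times k$ matrix to each vertex, with $\E_\bp F=I$. For $\tau>0$, let $\nu_F(\tau)$ be the least number such that
\begin{equation}\label{coh}
\max\big\{\|F^{1/2}h\|_\bp^2,\ \|h\|_\bp^2\big\}\le\nu_F(\tau)\big(\|h\|_\bp^2+\tau\,\cE(h)\big)
\end{equation}
for all $h:[n]\to\R^k$ with $\E_\bp h=0$. The \emph{mobile coherence} $\nu(\tau)$ is $\nu_F(\tau)$ for $F=\bff\bff^\top$.
\end{definition}

The function $\nu_F$ is nonincreasing, and $\nu_F(\tau/y)\le y\,\nu_F(\tau)$ for $y\ge1$. Let $Q^*$ be the adjoint of $Q$ in $L^2(\bp)$. Let $\varphi_1=1,\varphi_2,\dots,\varphi_n$ be orthonormal eigenfunctions of $I-Q^*Q$, with eigenvalues $0=\gamma_1\le\dots\le\gamma_n$. For walking sensors we also put
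\[
\kappa_k(\tau)=\max_v\sum_{j=2}^k\frac{f_j(v)^2}{1+\tau\theta_j},\qquad
H_k=\max_v\sum_{j=2}^k\frac{f_j(v)^2}{\theta_j}.
\]
Replacing the maximum in $\kappa_k(\tau)$ by the $\bp$-average gives $N_k(\tau)$. The ratio $\kappa_k(\tau)/N_k(\tau)$ is the localization factor mentioned above, and it is the analogue of $\mu/k$.

\begin{lemma}\label{lem:coh}
For every $Q$, $F$ and $r\in[n]$,
\begin{equation}\label{split}
\nu_F(\tau)\le\max_v\sum_{j=2}^r\frac{\varphi_j(v)^2}{1+\tau\gamma_j}+\frac{\max_v\|F(v)\|_2}{1+\tau\gamma_{r+1}},
\end{equation}
where the last term is omitted if $r=n$. For fixed sensors $\nu(\tau)\le\mu$, for redrawn sensors $\nu(\tau)\le\mu/(1+\tau)$, and for walking sensors
\[
N_k(\tau)\le\nu(\tau)\le6\kappa_k(\tau)\le 6H_k/\tau .
\]
\end{lemma}

The choice $r=1$ in \eqref{split} gives a bound in terms of the spectral gap. The gain for walking sensors comes from taking $r=k$.

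\subsection{Restricted isometry property}
We can now state the main sampling theorem.

\begin{theorem}\label{thm:rip}
Let $Q$ be any transition matrix with stationary distribution $\bp>0$, and let $\delta,\epsilon\in(0,1)$. If
\begin{equation}\label{mcond}
m\ge\frac{80\,\nu(\tau_A)}{\delta^2}\log\frac{4k}{\epsilon},
\end{equation}
then, with probability at least $1-\epsilon$,
\begin{equation}\label{rip}
(1-\delta)\|\pi_{A,s}(\waug)\|^2\le\|\WPS\pi_{A,s}(\waug)\|^2\le(1+\delta)\|\pi_{A,s}(\waug)\|^2
\end{equation}
for all $k$-bandlimited $\bx_0$ and $\bw$.
\end{theorem}

Inequality \eqref{rip} implies the RIP in the form used in \cite{GH}, with bounds $(1-\delta)c_{A,k,s}$ and $(1+\delta)C_{A,k,s}$. The right side of \eqref{mcond} can be smaller than one, and then a single sensor is enough. Lemma~\ref{lem:coh} gives the following consequence.

\begin{corollary}\label{cor:walk}
For walking sensors, \eqref{rip} holds with probability at least $1-\epsilon$ if $m\ge480\,\delta^{-2}\kappa_k(\tau_A)\log(4k/\epsilon)$. One walker suffices if $\tau_A\ge480\,\delta^{-2}H_k\log(4k/\epsilon)$.
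\end{corollary}

\begin{remark}
The number $2H_n$ is the largest expected hitting time of a vertex by the stationary lazy walk. For $k=n$, applying \eqref{rip} to steady states shows that each vertex is visited in proportion to its degree. Corollary~\ref{cor:walk} therefore extends the hitting-time bound for the blanket time to every bandwidth.
\end{remark}

Theorem~\ref{thm:rip} follows from the next inequality, whose summands may be dependent, noncommuting and time-varying.

\begin{theorem}\label{thm:chernoff}
Let $F$ be as in Definition~\ref{def:coh}. Let $B_0,\dots,B_{s-1}\in\R^{k\times K}$ satisfy $\sum_tB_t^\top B_t\preceq I$ and $\|B_t\|_2^2\le1/\tau$ for all $t$. Put
\[
G=\frac1m\sum_{i=1}^m\sum_{t=0}^{s-1}B_t^\top F(\omega_{i,t})B_t .
\]
Then, for every $\zeta>0$,
\[
\PP\big\{\sqrt{\lambda_{\max}(G)}\ge1+\zeta\big\}\le K\exp\Big(-\frac{m\zeta^2}{5\nu_F(\tau)}\Big).
\]
If $\sum_tB_t^\top B_t=I$, then also
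\[
\PP\big\{\sqrt{\lambda_{\min}(G)}\le1-\zeta\big\}\le K\exp\Big(-\frac{m\zeta^2}{20\nu_F(\tau)}\Big).
\]
\end{theorem}

\section{Reconstruction algorithms}

We first consider the weighted least squares estimator of \cite{GH},
\begin{equation}\label{ls}
\waug^*\in\operatorname*{arg\,min}_{\bv\in\spn(U_k)\times\spn(U_k)}\|\WP(\mathcal S\pi_{A,s}(\bv)-\bz)\| .
\end{equation}

\begin{theorem}\label{thm:ls}
Under the assumptions of Theorem~\ref{thm:rip}, with probability at least $1-\epsilon$, the following holds for all $k$-bandlimited $\bx_0,\bw$ and all $\be$:
\[
\sqrt{c_{A,k,s}}\,\|\waug^*-\waug\|\le\|\pi_{A,s}(\waug^*-\waug)\|\le\frac{\|\WP\be\|}{\sqrt{1-\delta}} .
\]
\end{theorem}

If some modes decay quickly, then $\tau_A$ stays bounded as $s$ grows. The source can still benefit from the whole observation window, provided that we give up the short-lived part of $\bx_0$. Fix $\eta\in(0,1/e]$, and let
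\[
s_0=\lfloor s/2\rfloor,\qquad J=\{j\le k:\lambda_j^{s_0}>\eta\}.
\]
Let $\bw^*$ be the second component of a minimizer of
\begin{equation}\label{ls2}
\sum_{i=1}^m\sum_{t=s_0}^{s-1}\frac{\big((A^t\widetilde\bx_0+\bar A^t\widetilde\bw)(\omega_{i,t})-\bz(i,t)\big)^2}{\bp(\omega_{i,t})}
\end{equation}
over $\widetilde\bx_0\in\spn\{\bu_j:j\in J\}$ and $\widetilde\bw\in\spn(U_k)$.

\begin{theorem}\label{thm:source}
There is an absolute constant $C$ with the following property. Suppose that $\lambda_1,\dots,\lambda_k\in[0,1]$, $s\ge4$, $\epsilon\in(0,1)$ and
\[
m\ge C\,\nu(s)\log\frac1\eta\,\log\frac{2k}\epsilon .
\]
Then, with probability at least $1-\epsilon$, for all $k$-bandlimited $\bx_0,\bw$ and all $\be$,
\begin{equation}\label{srcerr}
\|\bw^*-\bw\|\le\|\bar A^s(\bw^*-\bw)\|\le C\Big(\frac{\|\WP\be\|}{\sqrt s}+\eta\|\bx_0\|\Big).
\end{equation}
In particular, one walking sensor suffices if $s\ge6CH_k\log(1/\eta)\log(2k/\epsilon)$.
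\end{theorem}

\section{Lower bounds and examples}

This section concerns walking sensors. Let $\beta_-$ and $\beta_+$ be the minimum and maximum of $\|\WPS\bx\|^2/\|\bx\|^2$ over nonzero $\bx\in\cT$. Let $\bst$ be the minimum over nonzero steady trajectories. Then $\beta_-\le\bst$, and $\bst$ does not depend on $A$.

These numbers limit every decoder. Suppose that a decoder recovers each trajectory with error at most $C\|\WP\be\|$. It must return zero on zero data. Taking $\be=-\mathcal S\bx$ then gives $\beta_-\ge C^{-2}$. The same reasoning applies to the source alone. Suppose that $0\le\lambda_j\le2^{-1/s}$ for $j\le k$, so that a steady state $\bx_0$ has $\|\bar A^s\bw\|=\|(I-A^s)\bx_0\|\ge\|\bx_0\|/2$. Then any estimator that satisfies \eqref{srcerr} with $C\eta\le1/4$ forces $\bst\ge(4C)^{-2}$.

\subsection{Arbitrary graphs}

\begin{theorem}\label{thm:lower}
For walking sensors on any connected graph, and for any $A$,
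\begin{equation}\label{weak}
\E\beta_-\le\E\bst\le8m\min_{2\le j\le k}\frac{1+s\theta_j}{j}\le\frac{8m\log k}{N_k(s)}
\end{equation}
and
\begin{equation}\label{msq}
\E\max\big\{(1-\beta_-)^2,(\beta_+-1)^2\big\}\ge\frac{N_k(s)}m .
\end{equation}
\end{theorem}

Thus, when $\tau_A\asymp s$, Corollary~\ref{cor:walk} is optimal on every connected graph up to logarithmic factors and the localization factor.

\subsection{Graphs with a local Weyl law}
On the following class of graphs we can close these gaps, and we can also treat $\tau_A\ll s$.

\begin{definition}\label{def:weyl}
The graph obeys a \emph{local Weyl law} with dimension $d>0$ and constant $b\ge1$ if, for all vertices $v$ and all $2\le j\le n$,
\[
\frac1b\Big(\frac jn\Big)^{2/d}\le\theta_j\le b\Big(\frac jn\Big)^{2/d},\qquad
\frac jb\le\sum_{i=1}^jf_i(v)^2\le bj .
\]
\end{definition}

\begin{remark}\label{rem:heat}
Let $P_t(v,v')=\sum_je^{-t\theta_j}f_j(v)f_j(v')\ge0$ be the heat kernel. Definition~\ref{def:weyl} holds if $P_t(v,v)\asymp1+n(1+t)^{-d/2}$ uniformly in $v$ and $t\ge0$, and $\theta_2\ge c\,n^{-2/d}$. These are the standard estimates on $d$-dimensional grids and tori with equal side lengths.

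Indeed, put $V(\theta,v)=\sum_{\theta_j\le\theta}f_j(v)^2$. Then $V(\theta,v)\le eP_{1/\theta}(v,v)$ and $P_{2t}(v,v)\le V(\theta,v)+e^{-t\theta}P_t(v,v)$. Taking $t$ to be a large multiple of $1/\theta$ gives $V(\theta,v)\asymp1+n\theta^{d/2}$ for $0<\theta\le2$. The sum $\sum_{i\le j}f_i(v)^2$ lies between $V(\theta_j/2,v)$ and $V(\theta_j,v)$, and its $\bp$-average is $j$. Both conditions follow.
\end{remark}

\begin{theorem}\label{thm:sharp}
Suppose that $\mathcal G$ obeys a local Weyl law with parameters $d$ and $b$. Let the sensors be walking, let $A=e^{-\alpha L}$ with $\alpha\ge0$, and let $\beta\in(0,1)$. There is $C_0=C_0(b,d,\beta)$ such that, for $k\ge C_0$ and all $m\ge1$, $s\ge2$,
\begin{equation}\label{fail}
\PP\{\beta_-\le\beta\}\ge\frac14\exp\Big(-\frac{C_0m}{N_k(\tau_A)}\Big),\qquad
\PP\{\bst\le\beta\}\ge\frac14\exp\Big(-\frac{C_0m}{N_k(s)}\Big).
\end{equation}
Consequently, for $k\ge C_0$ and $0<\epsilon\le1/k$, the least number $m^*$ of walkers for which $\PP\{\beta_->\beta\}\ge1-\epsilon$ satisfies
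\begin{equation}\label{mstar}
m^*\asymp1+N_k(\tau_A)\log\frac1\epsilon,
\end{equation}
with constants depending only on $b$, $d$ and $\beta$.
\end{theorem}

We do not determine the exact order for a fixed $\epsilon$. For fixed $\epsilon<1/4$, our upper and lower bounds differ by at most a factor of order $\log k$.

\subsection{The trade-off in dimension $d$}
Under a local Weyl law, summing the eigenvalue estimates gives Table~\ref{tab}. The last two columns compare the time scale for one walker in Corollary~\ref{cor:walk} with the one given by the spectral gap.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
Dimension & $N_k(\tau)$ & $H_k$ & $\mu/\theta_2$\\ \hline
$d<2$ & $\min\{ky^{-d/2},\,k^{2/d}/y\}$ & $n^{2/d}$ & $k\,n^{2/d}$\\ \hline
$d=2$ & $(k/y)\log(1+\min\{y,k\})$ & $n\log k$ & $k\,n$\\ \hline
$d>2$ & $k/y$ & $k^{1-2/d}n^{2/d}$ & $k\,n^{2/d}$\\ \hline
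\end{tabular}
\medskip
\caption{Orders of magnitude, with $y=1+\tau\theta_k$.}
\label{tab}
\end{table}

For example, when $d>2$, formula \eqref{mstar} becomes
\[
m^*\asymp1+\frac{k\log(1/\epsilon)}{1+\min\{s\theta_k,\,1/\alpha\}} .
\]
There are three phases. While $s\theta_k\le1$, a walker has not crossed the shortest wavelength in the band, and it is no better than a fixed sensor. After that, the number of sensors is inversely proportional to the observation time. The gain for joint recovery stops at $1/\alpha$, which is the ratio of the diffusivity of the sensors to that of the signal. By Theorem~\ref{thm:source}, the gain for the source continues until one sensor remains.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:pers}]
The modes are orthogonal, so it is enough to treat a scalar sequence $y_{t+1}=\lambda y_t+w$ with $\lambda\in[0,1]$. Its increments are $\lambda^t(y_1-y_0)$. It is therefore monotone, and $M=\max_{t<s}|y_t|$ is attained at an endpoint. Put $\ell=\min\{s-1,(1-\lambda)^{-1}\}$. Then
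\[
2M\ge|y_1-y_0|\sum_{t=0}^{s-2}\lambda^t\ge|y_1-y_0|\sum_{0\le t<\ell}\Big(1-\frac t\ell\Big)\ge|y_1-y_0|\,\frac\ell2 .
\]
So every increment has size at most $4M/\ell$, and $|y_t|\ge M/2$ within distance $\ell/8$ of that endpoint. There are at least $\ell/8$ such times, whence $\sum_ty_t^2\ge\ell M^2/32\ge\tau_*M^2/64$.

The sequence $y_t=\lambda^t$ in the mode with the smallest $\lambda$ gives $\tau_A\le\tau_*$. The last assertion follows from $\max\{1,1/x\}\le(1-e^{-x})^{-1}\le1+1/x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coh}]
Write $h=\sum_{j\ge2}\varphi_j\bc_j$ with $\bc_j\in\R^k$. Then
\[
\|h\|_\bp^2+\tau\cE(h)=\sum_{j\ge2}(1+\tau\gamma_j)\|\bc_j\|^2=E_1+E_2,
\]
where $E_1$ collects the terms $j\le r$ and $E_2$ the others. Split $h=h_1+h_2$ in the same way, and call the two terms on the right of \eqref{split} $a_1$ and $a_2$. By Cauchy--Schwarz,
\[
\|F(v)^{1/2}h_1(v)\|^2\le a_1\sum_{j=2}^r(1+\tau\gamma_j)\,\bc_j^\top F(v)\bc_j .
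\]
Since $\E_\bp F=I$, averaging gives $\|F^{1/2}h_1\|_\bp^2\le a_1E_1$. Also
\[
\|F^{1/2}h_2\|_\bp^2\le\max_v\|F(v)\|_2\,\|h_2\|_\bp^2\le a_2E_2 .
\]
Hence $\|F^{1/2}h\|_\bp^2\le(\sqrt{a_1E_1}+\sqrt{a_2E_2})^2\le(a_1+a_2)(E_1+E_2)$. Moreover $\|h\|_\bp^2\le(E_1+E_2)/(1+\tau\gamma_2)$, and $1/(1+\tau\gamma_2)$ is at most $a_1$ if $r\ge2$ and at most $a_2$ if $r=1$. This proves \eqref{split}.

For fixed and redrawn sensors take $r=1$; then $\gamma_2=0$ and $\gamma_2=1$, respectively. For walking sensors we may take $\varphi_j=f_j$, and $\gamma_j=\theta_j-\theta_j^2/4\in[\theta_j/2,\theta_j]$. With $r=k$ we obtain $a_1\le2\kappa_k(\tau)$ and, if $k<n$,
\[
a_2\le\frac{2\mu}{1+\tau\theta_{k+1}}\le\frac2{1+\tau\theta_2}+2\kappa_k(\tau)\le4\kappa_k(\tau).
\]
For the lower bound, let $h$ have first coordinate $0$ and $j$th coordinate $f_j/(1+\tau\theta_j)$ for $2\le j\le k$. Then $\|F^{1/2}h\|_\bp\ge\E_\bp\langle\bff,h\rangle=N_k(\tau)$, while $\|h\|_\bp^2+\tau\cE(h)\le N_k(\tau)$.
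\end{proof}

The next proof uses two classical results. For positive definite matrices $X,Y$, and for positive semidefinite matrices $X,Y$, respectively, put
\[
\sD(X\|Y)=\tr(X\log X-X\log Y-X+Y),\qquad \sH(X,Y)=\|X^{1/2}-Y^{1/2}\|_F^2 .
\]
\begin{enumerate}
\item[(F1)] Both $\sD$ and $\sH$ are jointly convex \cite{Lieb,Lin}.
\item[(F2)] $\sH$ does not increase when a completely positive trace-preserving map is applied to both arguments \cite{Uhl}.
\end{enumerate}
Suppose that $\sum_tR_t^\top R_t\preceq I$, and let $R=(I-\sum_tR_t^\top R_t)^{1/2}$. Applying (F2) to the map $X\mapsto RXR\oplus\bigoplus_tR_tXR_t^\top$ gives
\begin{equation}\label{dp}
\sum_t\sH(R_tXR_t^\top,R_tYR_t^\top)\le\sH(X,Y).
\end{equation}
We also need
\begin{equation}\label{HD}
\sH(X,Y)\le\sD(X\|Y).
\end{equation}
To see this, let $(x_i,\xi_i)$ and $(y_j,\xi_j')$ be orthonormal systems of eigenpairs of $X$ and $Y$. The two sides are the sums, with weights $\langle\xi_i,\xi_j'\rangle^2$, of $(\sqrt{x_i}-\sqrt{y_j})^2$ and of $x_i\log(x_i/y_j)-x_i+y_j$. The termwise inequality follows from $\log(x/y)\ge2(1-\sqrt{y/x})$.

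\begin{proof}[Proof of Theorem~\ref{thm:chernoff}]
We work on the finite probability space of the sensor paths. Let $\rho$ be a random positive semidefinite $K\times K$ matrix with $\E\tr\rho=1$. Put $\bar\rho=\E\rho$ and
\[
\cI=\E\tr(\rho\log\rho)-\tr(\bar\rho\log\bar\rho),\qquad \Delta=\sqrt{5\nu_F(\tau)\,\cI/m}.
\]
We shall prove that
\begin{equation}\label{transport}
1-2\Delta\le\sqrt{\E\tr(\rho G)}\le1+\Delta,
\end{equation}
where the left inequality assumes $\sum_tB_t^\top B_t=I$. By continuity, we may suppose in proving \eqref{transport} that $\rho$ is positive definite.

\smallskip
\emph{Step 1: dividing the entropy among the sensors.}
For a $\sigma$-field $\cA$, let $\rho_\cA=\E[\rho\mid\cA]$ and $\Phi(\cA)=\E\tr(\rho_\cA\log\rho_\cA)$. Write $\Phi_0$ for the value of $\Phi$ on the trivial $\sigma$-field. If $\cC\subset\cA$, then \eqref{HD} gives
\begin{equation}\label{chain}
\Phi(\cA)-\Phi(\cC)=\E\,\sD(\rho_\cA\|\rho_\cC)\ge\E\,\sH(\rho_\cA,\rho_\cC)\ge0 .
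\end{equation}
Suppose that $\cA$ and $\cB$ contain $\cC$ and are conditionally independent given $\cC$. Then $\E[\rho_{\cA\vee\cB}\mid\cA]=\rho_\cA$ and $\E[\rho_\cB\mid\cA]=\rho_\cC$. By (F1) and Jensen's inequality,
\begin{equation}\label{super}
\Phi(\cA)-\Phi(\cC)\le\Phi(\cA\vee\cB)-\Phi(\cB).
\end{equation}
Let $\cF_i$ be generated by the path of sensor $i$, and let $\cI_i=\Phi(\cF_i)-\Phi_0$. Use \eqref{super} with $\cA=\cF_i$, $\cB=\cF_1\vee\dots\vee\cF_{i-1}$ and $\cC$ trivial. Summing over $i$ gives
\begin{equation}\label{sumI}
\sum_{i=1}^m\cI_i\le\cI .
\end{equation}

\emph{Step 2: the entropy bounds the Dirichlet energy.}
Fix $i$ and write $X_t=\omega_{i,t}$. We identify random variables with the $\sigma$-fields that they generate. Define
\[
\rho_t(v)=\E[\rho\mid X_t=v],\qquad g_t=\rho_t^{1/2}.
\]
Put $d_0=\Phi(X_0)-\Phi_0$ and, for $t\ge1$,
\[
d_t=\Phi(X_{t-1},X_t)-\Phi(X_{t-1}),\qquad d_t'=\Phi(X_{t-1},X_t)-\Phi(X_t).
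\]
The past and the future of a Markov chain are conditionally independent given the present. So \eqref{super} gives, for $t\ge1$,
\begin{align*}
d_t&\le\Phi(X_0,\dots,X_t)-\Phi(X_0,\dots,X_{t-1}),\\
d_t'&\le\Phi(X_{t-1},\dots,X_{s-1})-\Phi(X_t,\dots,X_{s-1}).
\end{align*}
Both bounds telescope. Hence $\sum_{t\ge0}d_t\le\cI_i$ and $\sum_{t\ge1}d_t'\le\cI_i$.

For any $g$, the number $\cE(g)$ is the least mean-square error in predicting $g(X_t)$ from $X_{t-1}$. Compare both $g_t(X_t)$ and $g_{t-1}(X_{t-1})$ with $\E[\rho\mid X_{t-1},X_t]^{1/2}$, and use \eqref{chain}. This gives
\[
\cE(g_t)\le\E\|g_t(X_t)-g_{t-1}(X_{t-1})\|_F^2\le2d_t+2d_t'\qquad(t\ge1).
\]
Also $\cE(g_0)\le\|g_0-\bar\rho^{1/2}\|_\bp^2\le d_0$. Therefore
\begin{equation}\label{DV}
\sum_{t=0}^{s-1}\cE(g_t)\le4\cI_i .
\end{equation}

\emph{Step 3: inserting the dynamics.}
Define $k\times k$ matrix functions
\[
a_{i,t}(v)=\big(B_t\rho_t(v)B_t^\top\big)^{1/2},\qquad h_{i,t}=a_{i,t}-\E_\bp a_{i,t}.
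\]
Let $Y,Y'$ be two conditionally independent successors of a vertex with law $\bp$. Then $\cE(g)=\frac12\E\|g(Y)-g(Y')\|_F^2$ for every $g$. Thus \eqref{dp}, applied with the single contraction $\sqrt\tau B_t$, gives
\begin{equation}\label{energy}
\tau\,\cE(h_{i,t})=\tau\,\cE(a_{i,t})\le\cE(g_t).
\end{equation}
Next, the mean is the best constant approximation in $L^2(\bp)$. Together with (F1), this gives
\[
\|h_{i,t}\|_\bp^2\le\E\,\sH\big(B_t\rho_t(X_t)B_t^\top,B_t\bar\rho B_t^\top\big)\le\E\,\sH\big(B_t\rho_{\cF_i}B_t^\top,B_t\bar\rho B_t^\top\big).
\]
The matrices $\rho_{\cF_i}$ and $\bar\rho$ do not depend on $t$. We may therefore sum over $t$ using \eqref{dp}, and \eqref{chain} yields $\sum_t\|h_{i,t}\|_\bp^2\le\cI_i$. Combining this with \eqref{sumI}, \eqref{DV} and \eqref{energy}, we obtain
\begin{equation}\label{total}
\frac1m\sum_{i,t}\big(\|h_{i,t}\|_\bp^2+\tau\,\cE(h_{i,t})\big)\le\frac{5\cI}m .
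\end{equation}

\emph{Step 4: proof of \eqref{transport}.}
For a family $a=(a_{i,t})$ of matrix functions, let $\|a\|_*^2=\frac1m\sum_{i,t}\|a_{i,t}\|_\bp^2$. Conditioning each summand of $G$ on $\omega_{i,t}$ shows that
\[
\E\tr(\rho G)=\|F^{1/2}a\|_*^2 .
\]
Moreover $\|a\|_*^2=\sum_t\tr(B_t\bar\rho B_t^\top)\le1$, with equality if $\sum_tB_t^\top B_t=I$. The family $\bar a=a-h$ consists of the means of the $a_{i,t}$. Since $\E_\bp F=I$, we have $\|F^{1/2}\bar a\|_*=\|\bar a\|_*$, and this number lies between $\|a\|_*-\|h\|_*$ and $\|a\|_*$.

Apply \eqref{coh} to each column of each $h_{i,t}$. By \eqref{total}, both $\|F^{1/2}h\|_*$ and $\|h\|_*$ are at most $\Delta$. The triangle inequality now gives \eqref{transport}.

\smallskip
\emph{Step 5: the tail bounds.}
Let $\Omega_0$ be one of the two events in the theorem, and suppose that $\PP(\Omega_0)>0$. On $\Omega_0$, let $\xi$ be a unit eigenvector of $G$ for the relevant extreme eigenvalue. Take
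\[
\rho=\frac{\mathbf 1_{\Omega_0}\,\xi\xi^\top}{\PP(\Omega_0)} .
\]
Then $\E\tr(\rho\log\rho)=-\log\PP(\Omega_0)$ and $-\tr(\bar\rho\log\bar\rho)\le\log K$, so $\cI\le\log(K/\PP(\Omega_0))$. By \eqref{transport}, we have $\zeta\le\Delta$ for the upper event and $\zeta\le2\Delta$ for the lower event. Solving for $\PP(\Omega_0)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rip}]
Choose an orthonormal basis of $\cT$. A trajectory with coordinate vector $\xi\in\R^{2k}$ has the form $\bx_t=U_kB_t\xi$, where $\sum_tB_t^\top B_t=I$ and $\|B_t\|_2^2\le1/\tau_A$. With $F=\bff\bff^\top$, the middle term of \eqref{rip} is $\xi^\top G\xi$. Since $\sqrt{1-\delta}\le1-\delta/2$ and $\sqrt{1+\delta}\ge1+2\delta/5$, Theorem~\ref{thm:chernoff} bounds the failure probability by $4k\exp(-m\delta^2/(80\nu(\tau_A)))\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
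The vector $\WPS\pi_{A,s}(\waug^*-\waug)$ is the orthogonal projection of $\WP\be$ onto $\WPS\cT$. Its norm is thus at most $\|\WP\be\|$. Apply \eqref{rip} and the definition of $c_{A,k,s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:source}]
All trajectories and samples in this proof are restricted to $s_0\le t<s$. This window has length $s'=s-s_0\ge s/2$, and the sensors are stationary on it. Let $\cT'$ be the space of trajectories allowed in \eqref{ls2}.

If $j\in J$, then $1-\lambda_j\le\log(1/\eta)/s_0$. By the proof of Lemma~\ref{lem:pers}, this mode has persistence time at least $s_0/(64\log(1/\eta))$. If $j\notin J$, the $j$th coefficient of an element of $\cT'$ is a multiple of $1-\lambda_j^t\in[1/2,1]$, and its persistence time is at least $s'/4$. So $\cT'$ has persistence time $\tau'\ge s/(192\log(1/\eta))$, and $\nu(\tau')\le192\log(1/\eta)\,\nu(s)$. Apply Theorem~\ref{thm:chernoff} with $\zeta=1/2$ in an orthonormal basis of $\cT'$. If $C$ is large, then with probability at least $1-\epsilon/2$,
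\begin{equation}\label{s1}
\|\WPS\by\|\ge\|\by\|/2\qquad\text{for all }\by\in\cT'.
\end{equation}

The true trajectory is $\by+\mathbf r$, where $\by\in\cT'$ has source $\bw$ and
\[
\mathbf r_t=\sum_{j\in[k]\setminus J}\lambda_j^t\langle\bx_0,\bu_j\rangle\bu_j .
\]
Let $B_t$ be the $k\times k$ diagonal matrix with entries $\mathbf 1_{j\notin J}\lambda_j^t/(\eta\sqrt{s'})$. Then $\|B_t\|_2^2\le1/s'$ on the window. The upper tail in Theorem~\ref{thm:chernoff}, with $\zeta=1$, shows that with probability at least $1-\epsilon/2$,
\begin{equation}\label{s2}
\|\WPS\mathbf r\|\le2\eta\sqrt s\,\|\bx_0\|\qquad\text{for all }\bx_0 .
\end{equation}

Let $\by^*$ be the fitted trajectory and $\mathbf d=\by^*-\by$. Then $\WPS\mathbf d$ is an orthogonal projection of $\WP(\be+\mathcal S\mathbf r)$. By \eqref{s1} and \eqref{s2},
\[
\|\mathbf d\|\le2\|\WP\be\|+4\eta\sqrt s\,\|\bx_0\| .
\]
Put $q=\lfloor s'/2\rfloor\ge s/6$. For $s_0\le t<s_0+q$ we have $\bar A^q(\bw^*-\bw)=\mathbf d_{t+q}-A^q\mathbf d_t$. Squaring and summing over these $t$ gives $q\|\bar A^q(\bw^*-\bw)\|^2\le2\|\mathbf d\|^2$. Finally, $1\le\sum_{l<s}\lambda_j^l\le6\sum_{l<q}\lambda_j^l$ for $j\le k$, which proves \eqref{srcerr}. The last assertion follows from $\nu(s)\le6H_k/s$.
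\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $2\le j\le k$, and put $\bff_j=(f_1,\dots,f_j)^\top$ and
\[
G_j=\frac1{ms}\sum_{i,t}\bff_j(\omega_{i,t})\bff_j(\omega_{i,t})^\top .
\]
This is the matrix of the sampled energy in an orthonormal basis of the steady $j$-bandlimited trajectories. Hence $\bst\le\lambda_{\min}(G_j)\le G_j(1,1)=1$. In particular, the bound $\E\bst\le8m(1+s\theta_j)/j$ is trivial if $m>j/2$.

Otherwise, let $q=\lfloor j/(2m)\rfloor\ge j/(4m)$. Cut each path into at most $q$ consecutive blocks of length at most $\lceil s/q\rceil$, and let $t'$ denote the first time of the block containing $t$. Let $\Pi$ be the projection onto the orthogonal complement of all the vectors $\bff_j(\omega_{i,t'})$. Its rank is at least $j-mq\ge j/2$. Therefore
\[
\lambda_{\min}(G_j)\le\frac2j\tr(\Pi G_j)\le\frac2{jms}\sum_{i,t}\|\bff_j(\omega_{i,t})-\bff_j(\omega_{i,t'})\|^2 .
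\]
Since $t-t'\le s/q$, each summand has expectation
\[
2\sum_{l\le j}\big(1-(1-\theta_l/2)^{t-t'}\big)\le\frac{js\theta_j}q .
\]
Thus $\E\bst\le2s\theta_j/q\le8ms\theta_j/j$. The last inequality in \eqref{weak} follows from $\sum_{j=2}^k1/j\le\log k$.

The maximum in \eqref{msq} is at least $\|G_k-I\|_2^2\ge\sum_{j=2}^kG_k(j,1)^2$. For $j\ge2$, let $r=1-\theta_j/2\in[0,1)$, and let $\Sigma$ be the $s\times s$ matrix with entries $r^{|t-t'|}$. Then $\E\,G_k(j,1)^2=\mathbf 1^\top\Sigma\mathbf 1/(ms^2)$. The identity
\[
\by^\top\Sigma^{-1}\by=y_0^2+\sum_{t\ge1}\frac{(y_t-ry_{t-1})^2}{1-r^2}
\]
gives $\mathbf 1^\top\Sigma^{-1}\mathbf 1\le1+s\theta_j$. By Cauchy--Schwarz, $\mathbf 1^\top\Sigma\mathbf 1\ge s^2/(1+s\theta_j)$. Summing over $j$ proves \eqref{msq}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We construct a trajectory concentrated near one vertex. We then change the law of the walkers, at a small cost in entropy, so that they avoid it.

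Constants $c,C$ depend only on $b$ and $d$. Let $M$ and $a$ be integers, both at least $2$, to be chosen in terms of $b,d,\beta$. Constants $C'$ may depend on them too. Put
\[
\tau=\tau_A,\qquad \ell=\lfloor k/a\rfloor,\qquad k'=\lfloor\ell/a\rfloor,\qquad t_0=1/\theta_\ell,
\]
and take $C_0$ so large that $k'\ge2b^2+1$. By Definition~\ref{def:weyl},
\begin{equation}\label{scales}
t_0\theta_{k'}\le Ca^{-2/d},\qquad c\,a^{2/d}\le t_0\theta_k\le Ca^{2/d}.
\end{equation}
Cauchy--Schwarz and summation by parts give, for $r\ge t_0$ and all $v,v'$,
\begin{equation}\label{hk}
0\le P_r(v,v')\le b\sum_{j=1}^ne^{-t_0\theta_j}\le C\ell .
\end{equation}
Define
\[
\sigma=\min\{s,\lceil t_0/\alpha\rceil\},\qquad T=\min\{s,\lceil Mt_0/\alpha\rceil\},
\]
with $\sigma=T=s$ if $\alpha=0$. By \eqref{scales} and Lemma~\ref{lem:pers}, $T\le M\sigma\le C'\tau$.

\smallskip
\emph{Step 1: a vertex $o$ and a function that is small near it.}
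Let $w_j=(1+\tau\theta_j)^{-1}$, and put
\[
N'=\sum_{j=2}^{k'}w_j,\qquad \kappa'(v)=\sum_{j=2}^{k'}w_jf_j(v)^2 .
\]
The weights decrease, so $N'\ge\frac{k'-1}{k-1}N_k(\tau)\ge N_k(\tau)/C'$. The partial sums $\sum_{i=2}^jf_i(v)^2$ are at most $2b(j-1)$, and they are at least $j/(2b)$ for $j\ge j_0=\lceil2b\rceil$. Also $w_2\le Cw_{j_0}$. Summation by parts therefore gives, for every $v$,
\begin{equation}\label{kap}
cN'\le\frac1{2b}\Big(j_0w_{j_0}+\sum_{j_0<j\le k'}w_j\Big)\le\kappa'(v)\le2bN' .
\end{equation}
Put
\[
\Gamma(o,v)=\sum_{j=2}^{k'}w_j\big(f_j(o)-f_j(v)\big)^2,\qquad \Gamma_r(o)=\sum_v\bp(v)P_r(o,v)\Gamma(o,v).
\]
Then $\E_\bp\Gamma_r=2\sum_{j=2}^{k'}w_j(1-e^{-r\theta_j})\le2r\theta_{k'}N'$. For $t<T$ we have $\alpha t\le Mt_0$. By averaging and \eqref{scales}, there is a vertex $o$ with
\begin{equation}\label{good}
\sum_{t<T}\big(\Gamma_{t_0+\alpha t}(o)+\Gamma_{2t_0+\alpha t}(o)\big)\le CTMa^{-2/d}N' .
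\end{equation}
Fix this vertex, and define
\[
\Psi=\frac1{\kappa'(o)}\sum_{j=2}^{k'}w_jf_j(o)f_j,\qquad \phi=|1-\Psi| .
\]
We have $\Psi(o)=1$ and $\E_\bp\Psi=0$, so $\|\phi\|_\bp\ge1$. Cauchy--Schwarz and \eqref{kap} give
\begin{equation}\label{phi}
|\Psi|\le C,\qquad \phi\le C,\qquad \phi(v)^2=(\Psi(o)-\Psi(v))^2\le C\,\Gamma(o,v)/N' .
\end{equation}
Expanding in eigenfunctions gives
\begin{equation}\label{cap}
\|\Psi\|_\bp^2+\tau\sum_{v,v'}\bp(v)Q(v,v')\big(\Psi(v)-\Psi(v')\big)^2=\frac1{\kappa'(o)}\le\frac C{N'} .
\end{equation}

\emph{Step 2: the modified walk.}
Let $\widetilde\bp=\phi^2\bp/\|\phi\|_\bp^2$. For $\phi(v)>0$ and $v'\ne v$, set
\[
\widetilde Q(v,v')=Q(v,v')(1+\varrho_{vv'}),\qquad \varrho_{vv'}=\frac{\phi(v')^2-\phi(v)^2}{\phi(v')^2+\phi(v)^2},
\]
and put the remaining mass at $v$. This mass is nonnegative because $Q(v,v)=1/2$. The chain $\widetilde Q$ is reversible with respect to $\widetilde\bp$. Under a new law $\widetilde\PP$, let the walkers be independent, start from $\widetilde\bp$, follow $\widetilde Q$ until time $T-1$, and follow $Q$ afterwards. At times $t<T$, the position of a walker has density at most $\phi^2$ with respect to $\bp$. At later times the density is at most $C$, since $Q$ preserves $\bp$.

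Relative entropy is at most the $\chi^2$-divergence. For the initial law, this divergence is at most $\E_\bp(\phi^2-1)^2\le C\|\Psi\|_\bp^2$. For a step from $v$, it is
\[
\sum_{v'\ne v}Q(v,v')\varrho_{vv'}^2+2\Big(\sum_{v'\ne v}Q(v,v')\varrho_{vv'}\Big)^2\le2\sum_{v'\ne v}Q(v,v')\varrho_{vv'}^2 .
\]
Moreover $\phi(v)^2\varrho_{vv'}^2\le2(\phi(v)-\phi(v'))^2\le2(\Psi(v)-\Psi(v'))^2$. The chain rule for relative entropy and \eqref{cap} now give
\begin{equation}\label{KL}
\mathrm{KL}(\widetilde\PP\,\|\,\PP)\le\frac{Cm(1+T/\tau)}{N'}\le\frac{C'm}{N_k(\tau)} .
\end{equation}

\emph{Step 3: the hidden trajectory.}
Let $\chi_t(\theta)=(e^{-t_0\theta}-e^{-2t_0\theta})e^{-\alpha t\theta}$, and put
\[
g_t=\sum_{j\le k}\chi_t(\theta_j)f_j(o)f_j,\qquad
\widetilde g_t=\sum_{j\le n}\chi_t(\theta_j)f_j(o)f_j=P_{t_0+\alpha t}(o,\cdot)-P_{2t_0+\alpha t}(o,\cdot).
\]
Then $\bx_t=\sqrt\bp\,g_t$ defines a trajectory $\bx\in\cT$ with zero source, and $\|\bx_t\|=\|g_t\|_\bp$.

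The indices with $\ell/(2b^2)<j\le\ell$ satisfy $c\le t_0\theta_j\le1$, and the sum of $f_j(o)^2$ over them is at least $\ell/(2b)$. For $t<\sigma$ we have $\alpha t\le t_0$, so $\chi_t(\theta_j)\ge c$ on these indices. Hence
\begin{equation}\label{big}
\|\bx\|^2\ge c\,\ell\sigma .
\end{equation}
We need three upper bounds. First, by \eqref{hk},
\[
\widetilde g_t^{\,2}\le C\ell\big(P_{t_0+\alpha t}(o,\cdot)+P_{2t_0+\alpha t}(o,\cdot)\big),
\]
so \eqref{good} and \eqref{phi} give $\sum_{t<T}\|\phi\widetilde g_t\|_\bp^2\le C\ell\,TMa^{-2/d}$. Second, by \eqref{scales} and \eqref{hk},
\[
\|g_t-\widetilde g_t\|_\bp^2\le e^{-t_0\theta_k}P_{t_0}(o,o)\le C\ell a^{-2/d}.
\]
Third, suppose that $T<s$. Then $T\ge Mt_0/\alpha$ and $\sigma\ge t_0/\alpha$. For $t\ge1$ we have $\chi_t(\theta)\le e^{-t_0\theta}\,t_0\theta e^{-\alpha t\theta}\le e^{-t_0\theta}t_0/(\alpha t)$, and so
\[
\sum_{T\le t<s}\|g_t\|_\bp^2\le C\ell\,\frac{(t_0/\alpha)^2}T\le\frac{C\ell\sigma}M .
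\]
Combine these bounds with the density bounds of Step 2 and with \eqref{big}. Since $T\le M\sigma$,
\begin{align*}
\widetilde\E\|\WPS\bx\|^2
&\le\sum_{t<T}\big(2\|\phi\widetilde g_t\|_\bp^2+C\|g_t-\widetilde g_t\|_\bp^2\big)+C\sum_{T\le t<s}\|g_t\|_\bp^2\\
&\le C\big(M^2a^{-2/d}+M^{-1}\big)\|\bx\|^2 .
\end{align*}
Choose $M$, and then $a$, so that the last expression is at most $\frac\beta2\|\bx\|^2$. By Markov's inequality, the event $\Omega_0=\{\|\WPS\bx\|^2\le\beta\|\bx\|^2\}$ has $\widetilde\PP(\Omega_0)\ge1/2$.

\smallskip
\emph{Step 4: conclusion.}
Restricting relative entropy to the partition $\{\Omega_0,\Omega_0^c\}$ gives
\[
\mathrm{KL}(\widetilde\PP\,\|\,\PP)\ge\widetilde\PP(\Omega_0)\log\frac1{\PP(\Omega_0)}-\log2 .
\]
By \eqref{KL}, $\PP(\Omega_0)\ge\frac14\exp(-2C'm/N_k(\tau))$. This is the first inequality in \eqref{fail}. When $\alpha=0$, the trajectory $\bx$ is steady. Since $\bst$ does not depend on $A$ and $N_k(\tau)\ge N_k(s)$, this case gives the second inequality.

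Finally, take $C_0\ge16$ and $\epsilon\le1/k$. Then $\log(1/(4\epsilon))\ge\frac12\log(1/\epsilon)$, so \eqref{fail} and $m^*\ge1$ give the lower bound in \eqref{mstar}. As in \eqref{kap}, we have $\kappa_k(\tau)\le2bN_k(\tau)$. Since $\log(4k/\epsilon)\le3\log(1/\epsilon)$, Corollary~\ref{cor:walk} with $\delta=(1-\beta)/2$ gives the upper bound.
\end{proof}

\end{document}
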